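# The Exact Isolation Risk of Recursive Histograms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how well a recursive histogram protects the records it summarizes. Chawla, Dwork, McSherry, Smith and Wee proved that, for uniform data in the $d$-dimensional cube and crowd size $t=2^{o(d)}$, an adversary who sees the histogram $c$-isolates a record with probability $2^{-\Omega(d)}$ once $c>121$.

We compute the risk exactly. For all $d\ge3$, $t\ge2$ and $c\ge2\sqrt7$, its supremum over adversaries and database sizes is $1-(1-p_d(c))^{t-1}$, where $p_d(c)$ is the largest volume cut from the unit cube by an explicit family of balls. The best constant in their theorem is $2\sqrt7\approx5.29$. The formula extends, still exactly, to differentially private auxiliary information. We also answer their question about cross-training on very large databases: the original procedure fails for every constant $c$, and a slight variant is safe at every size.

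## 1 Introduction

We study the privacy of *recursive histograms*. Such a histogram cuts the data space into cubes, keeps cutting the crowded ones, and publishes exact counts. An adversary *isolates* a record by naming a point that is more than $c$ times closer to it than to the $t$-th nearest record. The smaller the $c$ for which this can be ruled out, the stronger the guarantee.

Both notions are due to Chawla, Dwork, McSherry, Smith and Wee [4]. Their work and its sequel leave several questions open.

- The main theorem of [4] (Proposition 22 and Theorem 28) rules out isolation of uniform data for $c>121$ and $t=2^{o(d)}$, whatever the number $n$ of records. The authors remark that their argument could be tuned to give about 30. They give no attack on the histogram, so the true constant and the true probability remain undetermined.
- Chawla, Dwork, McSherry and Talwar [5] carry the method over to well-rounded regions, using Voronoi subdivisions of bounded depth. They do not sharpen the theorem for the cube. They allow the adversary to know some records outright, but do not quantify the effect of partial information about every record.
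- Cross-training combines the histogram with Gaussian perturbation. It is shown in [4] to be safe, with $c=18$, for $n=2^{o(d)}$. Section 5.1.4 and Remark 4 there conjecture that it, or a small modification, stays safe for $n=2^{\omega(d)}$.

To our knowledge, later work has not improved these statements. Section 5 discusses related results under other definitions.

### 1.1 Our Approach

- **Condition on the crowd.** As in [4], we compare the masses of two concentric balls inside a cell, and we use the fact that the parent cell is crowded. We first condition on the distance to the $t$-th nearest record. This turns a ratio of masses into a probability with no loss.
- **Find the worst scale.** The Brunn–Minkowski inequality shows that the worst ratio, over all centers, is approached when the larger ball just covers the parent cell.
- **Search for rare configurations.** In a large database the worst configuration occurs somewhere, and the histogram shows where. This gives the matching attacks.

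## 2 When Does the Adversary Win?

Throughout, $d\ge3$, $n\ge t\ge2$ and $c>1$. The database consists of records $x_1,\dots,x_n$ in $U=[0,1]^d$. It is *uniform* if they are independent and uniformly distributed. We write $|\cdot|$ for the Euclidean norm and $B(q,r)$ for a closed ball. The adversary, or *isolator*, outputs one point $q\in\mathbb R^d$.

**Definition 1 ([4]).** The point $q$ *$c$-isolates* $x_i$ if $B(q,c|x_i-q|)$ holds at most $t-1$ records. The isolator *succeeds* if it $c$-isolates some record.

Equivalently, $c|x_i-q|<\tau_q$, where $\tau_q$ is the distance from $q$ to its $t$-th nearest record. Similarities preserve this condition, so we rescale freely.

### 2.1 What the Adversary May Know

A *cell of level $k$* is a dyadic subcube of $U$ of side $2^{-k}$. For $k\ge1$, its *parent* $P(C)$ is the cell of level $k-1$ containing it. The isolator's *view* is everything it knows, including its coins.

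**Definition 2.** A view is *cellular* if it determines cells $C_1,\dots,C_n$ such that, conditionally on the view,

- the database has a density $f$ on $C_1\times\dots\times C_n$, and
- every $P(C_i)$ almost surely contains at least $t$ records.

It is *$\Lambda$-flat* if moreover $f(x)\le\Lambda f(x')$ whenever $x,x'\in\prod_iC_i$ differ in one record.

## 3 Two Sanitizers

### 3.1 Recursive Histograms

Split $U$ into its $2^d$ children, and continue to split every cell holding at least $2t$ records. Publish the resulting *leaves* and their counts.

The *labeled* histogram also gives the leaf $C_i$ of each record. Moving records within their leaves does not change it, so for uniform data it is a 1-flat view.

More generally, suppose that replacing one record changes the density of the database by a factor of at most $\Lambda_0$. The records may be dependent. Suppose the isolator also sees an $\varepsilon$-differentially private output [7], meaning that replacing one record changes its likelihood by a factor of at most $e^\varepsilon$. By Bayes' rule, the combined view is $\Lambda_0e^\varepsilon$-flat.

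### 3.2 Cross-Training

Here $n\ge2t$ is even. Divide the records at random into halves $\mathcal A$ and $\mathcal B$. Publish the recursive histogram of $\mathcal B$, and the number of $\mathcal A$-records in each leaf. For each $x\in\mathcal A$, whose leaf has side $\rho$ and center $z$, form $y=x+\rho Z$ with an independent standard Gaussian vector $Z$. Publish these points as an unordered set.

*Trimmed* cross-training withholds $y$ when $|y-z|>\frac32\rho\sqrt d$. By Gaussian concentration, this affects a given record with probability $2^{-\Omega(d)}$. Discarding points was suggested in Remark 4 of [4], with a test on $|y-x|$. Our test uses $|y-z|$, so passing it reveals nothing about $x$ beyond $y$ and the leaf.

## 4 Summary of Results

### 4.1 The Exact Risk

Let $c_0=2\sqrt7$, $\kappa=\sqrt{2\pi e}<4.14$ and $w=(2,\dots,2)$. Define

$$p_d(c)=\sup_{q\in\mathbb R^d}\mathrm{Vol}\big(U\cap B(q,|q-w|/c)\big).$$

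**Theorem 1.** *Let $c\ge c_0$ and $\Lambda\ge1$. Put $p=p_d(c)$ and $p_\Lambda=\Lambda p/(1-p+\Lambda p)$.*

*(a) Conditionally on any $\Lambda$-flat view, the number of $c$-isolated records is stochastically dominated by $\mathrm{Binomial}(t-1,p_\Lambda)$. In particular, for every $n$ and $t$,*

$$\Pr[\text{success}]\le1-(1-p_\Lambda)^{t-1}\le(t-1)\Lambda\,p_d(c).\tag{1}$$

*(b) The first inequality is sharp. For uniform data there are isolators whose success probability tends to $1-(1-p_\Lambda)^{t-1}$ as $n\to\infty$. For $\Lambda=1$ they see only the published histogram. For $\Lambda>1$ they see the labeled histogram and one $(\ln\Lambda)$-differentially private bit per record.*

The next theorem evaluates $p_d(c)$.

**Theorem 2.**

*(a) Let $E=\exp(-(1-c_0/c)^2d/4)$. If $c>c_0$ then $p_d(c)\le E$. If $c<c_0$ then $p_d(c)\ge1-E$.*

*(b) For $c\ge c_0$, we have $e^{-1}(c_0/c)^d\le p_d(c)\le(2\kappa/(c-1))^d$.*

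*(c) We have $p_d(c)\le\gamma(c)^d$ and $\lim_{d\to\infty}p_d(c)^{1/d}=\gamma(c)$, where*

$$\gamma(c)=\inf_{\beta\ge0}\ \sup_{a\in\mathbb R}\ e^{\beta(2-a)^2/c^2}\int_0^1e^{-\beta(\xi-a)^2}\,d\xi .$$

For example, at $c=121$ the risk of the histogram on uniform data is below $t\cdot14^{-d}$.

Exponentially large $t$ and $\Lambda$ are covered as well. Suppose $c\ge c_0$ and $(t\Lambda)^{1/d}\to\theta$. Then the worst-case risk tends to 0 if $\theta\gamma(c)<1$, and to 1 if $\theta\gamma(c)>1$.

### 4.2 The Best Isolation Constant

**Corollary 3.**

*(a) Let $c>2\sqrt7$ and $b=(1-c_0/c)^2/8$. If $t\Lambda\le e^{bd}$, then an isolator with a $\Lambda$-flat view succeeds with probability at most $e^{-bd}$, for every $n$.*

*(b) For each $c<2\sqrt7$ there is a $K$ with the following property. For uniform data with $t\le2^d$ and $n\ge2^{Ktd}$, some isolator that sees only the histogram succeeds with probability $1-2^{-\Omega(d)}$.*

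This attack needs an enormous database. For smaller databases and large crowds the constant drops, and we again find its best value.

**Theorem 4.** *Let the data be uniform, and let the isolator see the histogram. For each $c\ne1+\sqrt3$ there is a $b>0$ such that the following holds for all large $d$.*

*(a) If $c>1+\sqrt3$, $1/b\le t\le e^{bd}$ and $2t\le n\le e^{btd}$, then every isolator succeeds with probability at most $e^{-bd}$.*

*(b) If $c<1+\sqrt3$ and $n\le e^{bd}$, then some isolator succeeds with probability at least $1-e^{-bd}$.*

### 4.3 Cross-Training at Every Size

**Theorem 5.** *Let the data be uniform. There are absolute constants $d_0$ and $K$ such that the following hold.*

*(a) For $d\ge d_0$, $c\ge18$ and every $n$, an isolator succeeds against trimmed cross-training with probability at most $t\,(16.1/(c-1))^d$.*

*(b) Against untrimmed cross-training, the success probability is at most*

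$$e^{-d}+t\left(\frac{33\sqrt{1+(\ln n)/d}}{c-1}\right)^d.$$

*(c) If $t\le2^d$ and $n\ge2^{Kc^2td}$, then some isolator that sees only the untrimmed release succeeds with probability $1-O(1/d)$.*

Thus, for fixed $t$ and large $d$, the original procedure is safe with a constant $c$ exactly when $n=2^{O(d)}$. Beyond that range its threshold is $\Theta(\sqrt{(\ln n)/d})$. Trimming keeps the constant 18 of [4] for all $n$.

## 5 Recent Related Work

Research after [4] turned largely to differential privacy [7]. Exact counts are not differentially private, so that theory does not bound the risk studied here. Cohen and Nissim [6] study singling out by arbitrary predicates, measured against a baseline. Their notion does not involve distances.

Balle, Cherubin and Hayes [2] bound the probability of reconstructing a record from a private release in terms of small-ball probabilities of the prior. Cairney-Leeming, Bombari and Mondelli [3] find a transition for reconstruction when the privacy budget is of order $d$. Corollary 3 also tolerates budgets of order $d$. Its setting differs in that the target radius depends on the data and an exact histogram is released too.

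The step from one-record posterior odds to binomial domination follows Steinke, Nasr and Jagielski [9, Proposition 5.1]; see Swanberg et al. [10] for an extension to more general attacks. Conditioning on the $t$-th neighbor distance is a standard device in nearest-neighbor statistics; see, for example, [8].

## 6 A Proof Sketch

Take the leaf $[0,1]^d$ with parent $[0,2]^d$. The worst arrangement puts $t-1$ records in the leaf and a tight cluster at the far corner $w$. The cluster forces the parent to be split, while standing as far from the leaf as possible. If nothing else is nearby, a record $x$ in the leaf is isolated when, approximately, $c|x-q|<|q-w|$. This explains $p_d(c)$.

For $q=(a,\dots,a)$, the squared ratio of these two distances concentrates at

$$\frac{(2-a)^2}{(a-\frac12)^2+\frac1{12}}.$$

Its maximum is 28, at $a=4/9$. This explains $c_0$.

The main work is to show that a closer crowd cannot help the adversary more. At smaller radii, Brunn–Minkowski guarantees enough volume growth provided $c_0-1\ge\kappa$. This holds because $c_0-1>4.29$. Full proofs are in the appendices.

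## 7 Summary and Future Work

The worst-case risk of a recursive histogram is that of a single configuration in a single parent cell. For crowd sizes with $t\to\infty$ and $t=2^{o(d)}$, the best constant valid for all $n\le n_{\max}$ (with $n\ge 2t$) is $1+\sqrt3$ when $\ln n_{\max}\ll td$, and $2\sqrt7$ when $\ln n_{\max}\gg td$. We have not determined how it moves between these values when $\ln n_{\max}$ is proportional to $td$. The constants in Theorem 5 are not optimized.

## A Balls and Cubes

Let $X$ be uniform on a cube $C$ of side $\rho$ and center $z$. Put

$$F_{C,q}(r)=\Pr[|X-q|\le r],\qquad\sigma_C(q)^2=\mathbb E|X-q|^2=|q-z|^2+\rho^2d/12 .$$

**Fact 6.**

1. $\mathrm{Vol}\,B(q,r)\le e^{-1}(\kappa r/\sqrt d)^d$.
2. *$F_{C,q}^{1/d}$ is concave on the interval where it is positive.*
3. *For $\epsilon>0$, each of the events $|X-q|\le(1-\epsilon)\sigma_C(q)$ and $|X-q|\ge(1+\epsilon)\sigma_C(q)$ has probability at most $e^{-\epsilon^2d/4}$.*

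*Proof.* By Stirling's inequality, the unit ball has volume at most $(2\pi e/d)^{d/2}/\sqrt{\pi d}$. Since $\sqrt{3\pi}>e$, part 1 follows.

The sets $K_r=C\cap B(q,r)$ satisfy $(1-\theta)K_r+\theta K_s\subseteq K_{(1-\theta)r+\theta s}$. So part 2 follows from the Brunn–Minkowski inequality.

For part 3, take $C=U$. Talagrand's inequality [11] says that a law at relative entropy $H$ from the standard Gaussian can be coupled with it at mean squared distance at most $2H$. Applying the normal distribution function to each coordinate is a $(2\pi)^{-1/2}$-Lipschitz map that carries the Gaussian to $X$. Hence, for a set $S\subseteq U$ of volume $v>0$, we can couple $X$ with a point $Y\in S$ so that $\mathbb E|X-Y|^2\le\pi^{-1}\ln(1/v)$. If $S$ is either of the two events, the triangle inequality in $L^2$ gives $\pi^{-1}\ln(1/v)\ge\epsilon^2\sigma_U(q)^2\ge\epsilon^2d/12$. □

*Proof of Theorem 2.* Let $q^*=(\frac49,\dots,\frac49)$. Expanding in each coordinate gives

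$$28\,\sigma_U(q)^2-|q-w|^2=27\,|q-q^*|^2 .\tag{2}$$

(a) By (2), $|q-w|/c\le(c_0/c)\sigma_U(q)$, with equality at $q^*$. Apply Fact 6(3).

(b) If the ball about $q$ of radius $r=|q-w|/c$ meets $U$, then $cr\le r+2\sqrt d$. The upper bound now follows from Fact 6(1).

For the lower bound, put $s=c_0/c$, $C=[0,s]^d$, $q=sq^*$ and $F=F_{C,q}$. By (2),

$$\sigma_C(q)=s\,\sigma_U(q^*)=|q^*-w|/c\le|q-w|/c .$$

Hence $p_d(c)\ge s^dF(\sigma_C(q))\ge s^dF(\mathbb E|X-q|)$, with $X$ uniform on $C$. The function $\ln F$ is concave, and $F(|X-q|)$ is uniform on $[0,1]$. Jensen's inequality gives $\ln F(\mathbb E|X-q|)\ge\mathbb E\ln F(|X-q|)=-1$.

(c) For $X$ uniform on $U$, apply Markov's inequality to $\exp(\beta(|q-w|^2/c^2-|X-q|^2))$ and factor over coordinates. This gives $p_d(c)\le\gamma(c)^d$.

For the converse we use the usual change of measure. To each $a\in\mathbb R$ and each positive continuous density $\varphi$ on $[0,1]$, associate the pair

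$$g=\frac{(2-a)^2}{c^2}-\int_0^1(\xi-a)^2\varphi(\xi)\,d\xi,\qquad h=-\int_0^1\varphi\ln\varphi\le0 .$$

Let $\mathcal K$ be the convex hull of these pairs. It contains a point with $g>0$: take $a=\frac12$ and $\varphi$ concentrated near $a$. Let $h^*=\sup\{h:(g,h)\in\mathcal K,\ g>0\}$.

Write a point $(g,h)\in\mathcal K$ with $g>0$ as a finite convex combination. Assign its components $(a,\varphi)$ to the $d$ coordinates in the corresponding proportions, up to rounding. This defines a center $q$ and a product density on $U$.

By the law of large numbers, with probability tending to one a sample lies in $B(q,|q-w|/c)$ and the density there is at most $e^{-dh+o(d)}$. So $p_d(c)\ge e^{dh-o(d)}$, and therefore $\liminf p_d(c)^{1/d}\ge e^{h^*}$.

Finally, separate $\mathcal K$ by a line from the open quadrant $\{g>0,\ h>h^*\}$. The line is not vertical, since $\mathcal K$ has a point with $g>0$. So some $\beta\ge0$ satisfies $h+\beta g\le h^*$ on $\mathcal K$. Substituting $\varphi\propto e^{-\beta(\xi-a)^2}$ for each $a$ gives $\ln\gamma(c)\le h^*$. □

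## B Histogram Sanitizations

### B.1 Proving the Upper Bound

Let $R_C(q)$ be the largest distance from $q$ to a point of $P(C)$. Under a cellular view, almost surely

$$\tau_q\le\min_iR_{C_i}(q).\tag{3}$$

The proof rests on two lemmas, which are proved in Section B.2.

**Lemma 7.** *Fix a cellular view, a point $q$, and numbers $R>0$ and $\eta\le1$. Let $\mu_i$ be the law of $x_i$ given the view and all other records. Suppose that always*

$$\mu_i(B(q,s/c))\le\eta\,\mu_i(B(q,s))\qquad\text{for all }i\text{ and all }s\le R .$$

*If $J$ records are $c$-isolated by $q$, then $J\cdot\mathbf 1\{\tau_q\le R\}$ is stochastically dominated by $\mathrm{Binomial}(t-1,\eta)$.*

**Lemma 8.** *If $c\ge c_0$ and $s\le R_C(q)$, then $F_{C,q}(s/c)\le p_d(c)\,F_{C,q}(s)$.*

*Proof of Theorem 1(a).* Fix the view, and hence $q$. Let $R=\min_iR_{C_i}(q)$ and $s\le R$. By Lemma 8, the ball $B(q,s/c)$ occupies a fraction $a\le p$ of the volume of $C_i\cap B(q,s)$, whenever that volume is positive. The density of $\mu_i$ varies by a factor of at most $\Lambda$ on $C_i$. So the corresponding fraction of $\mu_i$-mass is at most $\Lambda a/(1-a+\Lambda a)\le p_\Lambda$. Apply Lemma 7 and (3). □

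Corollary 3(a) follows from (1) and Theorem 2(a).

### B.2 Proofs of the Lemmas

*Proof of Lemma 7.* The distances $|x_i-q|$ are almost surely distinct. Let $S$ index the $t-1$ nearest records. Only these can be isolated.

Condition on $S$ and on the records outside $S$. This fixes $\tau_q=\min_{j\notin S}|x_j-q|$, and we may assume $\tau_q\le R$.

Let $i\in S$, and condition further on the other records in $S$. The only constraint on $x_i$ is then $|x_i-q|<\tau_q$, so its law is $\mu_i$ conditioned on $B(q,\tau_q)$. It is isolated when $|x_i-q|<\tau_q/c$, which has conditional probability at most $\eta$.

By averaging, each of the $t-1$ isolation indicators equals one with probability at most $\eta$, given the preceding ones. We can therefore couple them, one at a time, below independent Bernoulli$(\eta)$ variables. □

For Lemma 8 we need a growth estimate.

**Claim 9.** *Let $G=F_{C,q}^{1/d}$. If $0<G(r)\le g\le1$, then*

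$$\frac{G(cr)}{G(r)}\ge\min\left\{\frac1g,\ 1+\frac{(c-1)e^{1/d}}{\kappa}(1-g)\right\}.$$

*Proof.* Scale $C$ to side 1. Since $B(q,r)$ meets $C$, we have $G(r+\sqrt d)=1$. If $cr\ge r+\sqrt d$, the ratio is $1/G(r)\ge1/g$. Otherwise, concavity on $[r,r+\sqrt d]$ gives

$$G(cr)\ge G(r)+\frac{(c-1)r}{\sqrt d}(1-g).$$

Divide by $G(r)$, and use $G(r)\le e^{-1/d}\kappa r/\sqrt d$ from Fact 6(1). □

*Proof of Lemma 8.* After a similarity, $C=U$ and $P(C)=[0,2]^d$. Define $q'_j=\min\{q_j,1-q_j\}$. By the symmetries of $U$, we have $F_{U,q'}=F_{U,q}$. Also

$$R_C(q)^2=\sum_j\max\{q_j,2-q_j\}^2\le\sum_j(2-q'_j)^2=|q'-w|^2 .$$

Put $r=s/c$ and $g=p_d(c)^{1/d}$. Then $r\le|q'-w|/c$, so $G(r)\le g$ by the definition of $p_d(c)$. We may assume $G(r)>0$.

Theorem 2(b) gives $g\ge e^{-1/d}c_0/c$. Therefore

$$\frac{(c-1)e^{1/d}}{\kappa}\ge\frac{c_0(1-1/c)}{\kappa g}\ge\frac{c_0-1}{\kappa g}\ge\frac1g .$$

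Since $1+(1-g)/g=1/g$, Claim 9 gives $G(s)/G(r)\ge1/g$. Raise this to the power $d$. □

### B.3 The Matching Attack

Fix a level $k$ and an integer $m\ge2$. Let $v=2^{-kd}$ and $\lambda=nv$. Identify each level-$k$ cell with $[0,2]^d$ by scaling and translation. Records may carry independent random marks, whose laws depend only on their positions in these coordinates.

A *pattern* is a symmetric condition on $m$ marked points of $[0,2]^d$. A level-$k$ cell is *good* if it holds exactly $m$ records and they satisfy the pattern.

Attach to each cell a fixed ball whose volume is at most $L$ times that of the cell. The cell is *disturbed* if its ball contains a record from outside the cell.

Let $N$ be the number of good cells and $\bar N=\mathbb EN$. If $N\ge\bar N/2$, let $\phi$ be the fraction of good cells that are disturbed. Otherwise let $\phi=1$.

**Lemma 10.** *Let the data be uniform. Suppose that $m$ independent uniform points satisfy the pattern with probability at least $\alpha^m$. Let $u=(\log_2n)/(4m)$, assume $2^u\ge2^dm/\alpha$, and choose $k$ so that $2^{-u-d}<\lambda\le2^{-u}$. Then*

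$$\bar N\ge2^{2mu}\qquad\text{and}\qquad\mathbb E\phi\le(12+4L)2^{-u}.$$

*Proof.* The hypotheses give $\lambda\le\frac12$ and $n\ge2m$. Using $\binom nm\ge(n/m)^m$,

$$\bar N\ge\frac1v\binom nmv^m(1-v)^{n-m}\alpha^m\ge\frac{n(1-\lambda)}{\lambda}\left(\frac{\alpha\lambda}m\right)^m\ge n2^{-2mu}=2^{2mu}.$$

For two distinct cells, the probability that both are good, divided by the product of the separate probabilities, is at most

$$\frac{(1-2v)^{n-2m}}{(1-v)^{2n-2m}}\le(1-v)^{-2m}\le\frac1{1-\lambda}\le1+2\lambda .$$

So $\mathrm{Var}\,N\le\bar N+2\lambda\bar N^2$. Chebyshev's inequality gives $\Pr[N<\bar N/2]\le4/\bar N+8\lambda\le12\cdot2^{-u}$.

Given that a cell is good, the remaining records are uniform outside it. It is then disturbed with probability at most $nLv/(1-v)\le2L\lambda$. The expected number of disturbed good cells is thus at most $2L\lambda\bar N$. Dividing by $\bar N/2$ bounds the rest of $\mathbb E\phi$ by $4L\lambda$. □

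*Proof of Theorem 1(b).* Fix $q_0\in\mathbb R^d$ and $\delta=2^{-j}$ with $j\ge1$. In the coordinates of a level-$k$ cell, put

$$D=[2-\delta,2]^d,\qquad T=\{x\in[0,1]^d:\ c|x-q_0|<|q_0-w|-\delta\sqrt d\}.$$

Let $p'=\mathrm{Vol}(T)$. Mark each record by randomized response [12]: its bit is 1 with probability $\Lambda/(1+\Lambda)$ if it lies in $T$, and with probability $1/(1+\Lambda)$ otherwise. The level $k$ depends only on $n,d,t$, so the bits are $(\ln\Lambda)$-differentially private. If $\Lambda=1$, omit the bits.

Take $m=3t-1$. The pattern asks for $2t$ records in $D$, and for $t-1$ records in $[0,1]^d$ that all have bit 1. We may take $\alpha=(\delta/2)^d/(1+\Lambda)$. The attached ball is $B(q_0,|q_0-w|)$.

In a good cell, every ancestor of $D$ is split and $[0,1]^d$ is a leaf. So the good cells can be read off from the view. The isolator picks one uniformly at random and outputs its copy of $q_0$.

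Given the view and this choice, the $t-1$ records of the leaf are independent. Each lies in $T$ with probability $p'_\Lambda=\Lambda p'/(1-p'+\Lambda p')$.

If the cell is undisturbed, every other record is at distance at least $|q_0-w|-\delta\sqrt d$ from $q_0$. Any record in $T$ is then isolated. By Lemma 10, whenever its hypothesis holds,

$$\Pr[\text{success}]\ge1-(1-p'_\Lambda)^{t-1}-(12+4L)2^{-u}.\tag{4}$$

As $n\to\infty$ we have $u\to\infty$, so the hypothesis holds and the last term vanishes. The choice of $q_0$ and $\delta$ brings $p'$ as close to $p$ as we wish. Letting them vary slowly with $n$ finishes the proof. □

*Proof of Corollary 3(b).* The derivation of (4) is valid for every $c>1$. Take $\Lambda=1$ and $q_0=q^*$. Since $c<c_0$, identity (2) provides $\delta,\epsilon>0$, depending only on $c$, with

$$|q^*-w|-\delta\sqrt d\ge c(1+\epsilon)\sigma_U(q^*).$$

By Fact 6, $p'\ge1-e^{-\epsilon^2d/4}$, and we may take $L=(7\kappa/9)^d\le4^d$. We also have $m\le3\cdot2^d$ and $u\ge Kd/12$. For $K$ large in terms of $\delta$, Lemma 10 applies and the last term of (4) is at most $2^{-d}$. □

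### B.4 Smaller Databases

Let $c_1=1+\sqrt3$. For $C=[0,1]^d$ and $P=[-1,1]^d$, expanding gives

$$c_1^2\sigma_C(q)^2-\sigma_P(q)^2=(3+2\sqrt3)\sum_j\big(q_j-1/\sqrt3\big)^2 .\tag{5}$$

So $\sigma_{P(C)}(q)\le c_1\sigma_C(q)$ for every cell $C$ and every $q$.

**Lemma 11.** *Let the data be uniform and $0<\epsilon<1$. Except with probability $n^2(3/\epsilon)^d(8e^{-\epsilon^2d/4})^t$, every cell $P$ holding at least $2t$ records satisfies $\tau_q\le(1+3\epsilon)\sigma_P(q)$ for all $q$.*

*Proof.* Identify $P$ with $[-\frac12,\frac12]^d$. Fix an $\epsilon$-net of the unit sphere with at most $(3/\epsilon)^d$ points. For a net point $\omega$, call $x$ *atypical* if

$$|x|>(1+\epsilon)\sqrt{d/12}\qquad\text{or}\qquad\langle x,\omega\rangle<-\epsilon\sqrt d/2 .$$

By Fact 6(3) and Hoeffding's inequality, a uniform point is atypical with probability at most $2e^{-\epsilon^2d/4}$.

Call $P$ *bad* if, for some $\omega$, at least $t$ of its $2t$ records of lowest index are atypical. Given which records lie in $P$, this has probability at most $(3/\epsilon)^d4^t(2e^{-\epsilon^2d/4})^t$. The expected number of cells with two or more records is at most $\binom n2\sum_{k\ge0}2^{-kd}\le n^2$. This gives the stated bound on the probability that some cell is bad.

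Suppose $P$ is not bad. Choose $\omega$ within $\epsilon$ of $q/|q|$, or arbitrarily if $q=0$. At least $t$ records $x$ of $P$ are typical. Since $|x|\le\sqrt d/2$, each has $\langle x,q\rangle\ge-\epsilon\sqrt d\,|q|$. Using $2\sqrt d\,|q|\le\sqrt{12}\,\sigma_P(q)^2$, we get

$$|x-q|^2\le(1+\epsilon)^2\frac d{12}+|q|^2+2\epsilon\sqrt d\,|q|\le(1+3\epsilon)^2\sigma_P(q)^2.\qquad\square$$

*Proof of Theorem 4.* (a) Choose $\epsilon>0$ with $(1+3\epsilon)c_1\le(1-\epsilon)c$. Give the isolator the labeled histogram, and put $R=(1-\epsilon)c\min_i\sigma_{C_i}(q)$. Every parent holds at least $2t$ records. So, by (5), $\tau_q\le R$ outside the exceptional event of Lemma 11.

For $s\le R$, Fact 6(3) gives $F_{C_i,q}(s/c)\le g^d$ with $g=e^{-\epsilon^2/4}$. Since $(c-1)/\kappa>\frac13$, Claim 9 shows that Lemma 7 applies with $\eta=(1+(1-g)/3)^{-d}$. The success probability is therefore at most

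$$t\eta+n^2(3/\epsilon)^d(8e^{-\epsilon^2d/4})^t .$$

Now $d\le btd$ and $\ln n\le btd$. For small $b$ and large $d$, the second term is at most $e^{-\epsilon^2td/8}$ and the sum is at most $e^{-bd}$.

(b) Rescale the root to $P=[-1,1]^d$. The isolator picks a level-1 cell $C$ with probability proportional to its count. It outputs the point $q\in C$ whose coordinates are all $\pm1/\sqrt3$. By symmetry we may regard $C$ as the cell of $x_1$, so that $q$ is independent of the other records.

By (5), $\sigma_P(q)=c_1\sigma_C(q)$. Choose $\epsilon>0$ with $(1+\epsilon)c\le(1-\epsilon)c_1$. Except with probability $ne^{-\epsilon^2d/4}$, we have $|x_1-q|<(1+\epsilon)\sigma_C(q)$ and $|x_j-q|>(1-\epsilon)\sigma_P(q)$ for all $j>1$. Then $x_1$ is isolated. Take $b=\epsilon^2/8$. □

## C Cross-Training

### C.1 Proving Privacy

Tell the isolator the partition and the leaf of every record. For each $\mathcal A$-record, also tell it the perturbed point, or the fact that it was withheld. This view is cellular, and the records are independent given it.

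Identify a record's leaf with $C=[-\frac12,\frac12]^d$. Its conditional density on $C$ is proportional to

- $1$, for a $\mathcal B$-record;
- $e^{\psi(x)}$ with $\psi(x)=\langle x,y\rangle-|x|^2/2$, if $y$ was published;
- $\ell(x)=\Pr[|x+Z|>\frac32\sqrt d]$, if $y$ was withheld.

**Lemma 12.** *Let $\mu$ have density proportional to $e^\psi$ on $C$, where $|y|\le M\sqrt d$ and $M\ge\frac12$. Put $H=\frac M2-\frac1{12}$. For $0<b\le1$ and $s\le R_C(q)$,*

$$\mu(B(q,s/c))\le\left(\frac{2\kappa e^{bH}}{b(c-1)}\right)^d\mu(B(q,s)).$$

*Proof.* Put $r=s/c$. We may assume that $B(q,r)$ meets $C$, so that $cr\le r+2\sqrt d$. Let $x_0$ maximize $\psi$ on $C\cap B(q,r)$. Then

$$\int_{C\cap B(q,r)}e^\psi\le e^{\psi(x_0)}(\kappa r/\sqrt d)^d .$$

Let $\theta=b(c-1)r/(2\sqrt d)\le b$, and let $C'=(1-\theta)x_0+\theta C$. This cube lies in $C$. It also lies within $\theta\sqrt d\le(c-1)r$ of $x_0$, and hence in $B(q,s)$.

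On $C$ we have $|x|\le\sqrt d/2$, so $\psi\le(\frac M2-\frac18)d$. The average of $\psi$ over $C$ is $-d/24$. Thus $\psi(x_0)$ exceeds this average by at most $Hd$. By concavity, the average of $\psi$ over $C'$ is at least $\psi(x_0)-\theta Hd$. Jensen's inequality gives

$$\int_{C'}e^\psi\ge\theta^de^{\psi(x_0)-bHd}.$$

Divide the two estimates. □

*Proof of Theorem 5(a).* We check the hypothesis of Lemma 7 with $R=\min_iR_{C_i}(q)$ and $\eta=(2\kappa e^{2/3}/(c-1))^d$. Note that $2\kappa e^{2/3}<16.1$.

For $\mathcal B$-records, use Lemma 8 and Theorem 2(b). For published records, use Lemma 12 with $M=\frac32$ and $b=1$.

For withheld records we use Anderson's inequality [1]: translating a centered ball cannot increase its standard Gaussian measure. So $\ell(0)\le\ell(x)\le1$. By Cramér's theorem for $|Z|^2$,

$$\ell(0)=\exp\!\big(-(\tfrac58-\ln\tfrac32+o(1))d\big)\ge e^{-2d/3}$$

for $d\ge d_0$. By Lemma 8, the ratio of masses is at most $e^{2d/3}p_d(c)\le\eta$.

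Lemma 7 and (3) now bound the success probability by $t\eta$. □

*Proof of Theorem 5(b).* We may assume that the stated bound is below one, so $c>c_0$. Let $M=\frac32+\sqrt{2(1+(\ln n)/d)}$. Since $\Pr[|Z|>\sqrt d+a]\le e^{-a^2/2}$, all perturbed points have $|y|\le M\sqrt d$ in their leaf's coordinates, except with probability $e^{-d}$.

This event is determined by the view. On it, apply Lemma 12 with $b=2/M$. The ratio of masses is at most $(\kappa eM/(c-1))^d$, and $\kappa eM\le33\sqrt{1+(\ln n)/d}$. The $\mathcal B$-records satisfy the same bound. Conclude as in part (a). □

### C.2 An Attack on the Untrimmed Release

The isolator looks for a point that the noise has thrown unusually far from its leaf. The record behind such a point is probably close to the nearest corner of the leaf.

*Proof of Theorem 5(c).* Let $n'=n/2$. Apply Lemma 10 to $\mathcal B$ with $m=2t$ and the pattern "all $2t$ records lie in $[1,2]^d$". Attach the ball $B(0,\sqrt d/2)$. We may take $\alpha=2^{-d}$ and $L=2^d$. For large $K$ we have $u=(\log_2n')/(8t)\ge Kc^2d/9$, so the lemma applies, with $\lambda=n'v$.

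Good cells are visible in the histogram. In each of them, $C=[0,1]^d$ is a leaf, whose volume in the original coordinates is $V=2^{-d}v$. Put $M=4c$ and $T=[-M-1,-M]^d$. For $x\in C$,

$$\Pr[x+Z\in T]\ge(2\pi)^{-d/2}e^{-(M+2)^2d/2}\ge a:=e^{-19c^2d}.$$

A *candidate* is a good cell whose leaf $C$ has a positive $\mathcal A$-count, together with a published point in that cell's copy of $T$. The isolator picks a uniformly random candidate and outputs the corner $0$ of its cell.

Condition on $\mathcal B$, and let $\Delta$ be the largest level of a leaf. The pairs $(x_i,y_i)$ for $i\in\mathcal A$ are now i.i.d. In the original coordinates, $y_i$ has density at most $\Delta$, because the leaves of any one level contribute at most 1.

Call a candidate *genuine* if the record $x$ behind its published point lies in its leaf $C$. The number of genuine candidates is binomial, with mean $\nu\ge n'NVa$. Assume for now that $N\ge\bar N/2$. We bound the expected numbers of four kinds of *spoiled* candidates.

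1. *Not genuine.* This requires $i\ne j$ with $x_j\in C$ and $y_i\in T$. The mean is at most $N\cdot n'V\cdot n'\Delta V\le\nu\lambda\Delta/a$.
2. *Genuine, in a cell disturbed by $\mathcal B$.* All good cells contribute equally to $\nu$, so the mean is $\nu\phi$.
3. *Genuine, with another $\mathcal A$-record in the attached ball.* By independence, the mean is at most $\nu2^d\lambda$.
4. *Genuine, with $|x|>2\sqrt d/M$.* The mean is at most $5\nu/d$, as we now show.

Given $x\in C$ and the value $y\in T$, the coordinates of $x$ are independent, with densities proportional to $e^{-(\xi-y_j)^2/2}$ on $[0,1]$. The ratio of such a density to $e^{-M\xi}$ is nonincreasing on $[0,\infty)$. So the coordinates of $Mx$ are stochastically dominated by independent standard exponentials. The sum of the squares of these has mean $2d$ and variance $20d$. By Chebyshev's inequality, it exceeds $4d$ with probability at most $5/d$.

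For an unspoiled candidate, $c|x|\le\sqrt d/2$, and $x$ is the only record in $B(0,\sqrt d/2)$. So $x$ is isolated. There are at least $\nu/2$ candidates except with probability $4/\nu$. Hence

$$\Pr[\text{failure}\mid\mathcal B]\le\frac4\nu+2\left(\frac{\lambda\Delta}a+\phi+2^d\lambda+\frac5d\right).\tag{6}$$

It remains to average over $\mathcal B$. Two $\mathcal B$-records share a cell of level $\lceil\log_2n'\rceil$ with probability at most $(n')^{2-d}\le1/n'$. If no two do, then $\Delta\le8tu+1\le9\cdot2^du$.

Recall that $u\ge Kc^2d/9$ and $2^{-u-d}<\lambda\le2^{-u}$. For a large absolute constant $K$, we then have

$$\nu\ge2^{(2m-1)u-2d-1}a\ge2^d,\qquad\lambda\Delta/a\le2^{-d},\qquad2^d\lambda\le2^{-d}.$$

Lemma 10 gives $\mathbb E\phi\le2^{-d}$, which also bounds the probability of the excluded event $N<\bar N/2$. By (6), the isolator fails with probability at most $10/d+O(2^{-d})$. □
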